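# Which Cones Describe the Optimal Set of a Relaxed Minimization Problem? Exact Criteria and Applications to Subdifferential Calculus

Claude

*Autonomous unpublished manuscript*

Let $h$ be a function with finite infimum on a Hausdorff locally convex space. López and Volle recovered the minimizers of $h^{**}$ from the approximate minimizers of $h$, enlarged by certain polar cones. We determine all the families of cones for which such a formula is valid, first for all $h$ with a prescribed conjugate domain, and then for all $h$ with a prescribed biconjugate. In the first setting, an explicit countable family always works, and if one cone is not enough, then no finite family is. Among complete or metrizable spaces, the one-cone formula holds for every $h$ exactly in the products of real lines. Subdifferential rules for conjugates and suprema follow.

*Keywords:* Closed convex relaxation, approximate minimizers, qualification conditions, barrier cone, supremum function

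*2020 Mathematics Subject Classification:* Primary 90C48, 90C46; Secondary 46A55, 49N15

## 1. Introduction

Consider a real Hausdorff locally convex space $X$, its topological dual $Y$, and a function $h\in\overline{\mathbb R}^X$ with finite infimum. We compare the problem

$$(\mathcal P):\quad \text{minimize } h(x)\ \text{ s.t. } x\in X$$

with its closed convex relaxation

$$(\mathcal P'):\quad \text{minimize } h^{**}(x)\ \text{ s.t. } x\in X .$$

Put $D:=\operatorname{dom}h^*$ and $K:=\operatorname{cone}D$. López and Volle [12, Theorem 3.3] proved that

$$\operatorname{argmin}h^{**}=\bigcap_{\varepsilon>0,\ y\in D}\overline{\operatorname{co}}\left(\varepsilon\text{-}\operatorname{argmin}h+\{y\}^-\right). \tag{1}$$

When $K$ is closed or has nonempty relative interior, they obtained

$$\operatorname{argmin}h^{**}=\bigcap_{\varepsilon>0}\overline{\operatorname{co}}\left(\varepsilon\text{-}\operatorname{argmin}h+D^-\right), \tag{2}$$

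and, when $K=Y$,

$$\operatorname{argmin}h^{**}=\bigcap_{\varepsilon>0}\overline{\operatorname{co}}\left(\varepsilon\text{-}\operatorname{argmin}h\right). \tag{3}$$

These three identities, and those of [12, Theorem 4.8], have the form

$$\operatorname{argmin}h^{**}=R(h,\mathcal C):=\bigcap_{\varepsilon>0,\ C\in\mathcal C}\overline{\operatorname{co}}\left(\varepsilon\text{-}\operatorname{argmin}h+C^-\right), \tag{4}$$

where $\mathcal C$ is a nonempty family of subsets of $Y$. We ask which families can be used.

Our main result, Theorem 3.3, characterizes the families for which (4) holds for every $h$ with a given conjugate domain $D$. It needs no assumption on the space or on the family. In particular, it gives the weakest conditions on $D$ that guarantee (2) and (3). Theorem 3.5 shows that the least cardinality of such a family is $1$ or $\aleph_0$, and it provides a countable family built from the values of $h$. Theorem 4.1 solves the finer problem in which $h^{**}$ itself is prescribed. Section 5 makes the condition for (2) explicit when $X$ is normed or $Y$ is Fréchet, and identifies the complete or metrizable spaces in which (2) never fails. Section 6 deals with subdifferential calculus.

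The description of $\operatorname{argmin}h^{**}$ has also been studied in [1, 5, 6, 9], by means of approximate minimizers, enlarged subdifferentials and asymptotic functions. For suprema, the formula with finite-dimensional sections of the domain is due to Hantoute, López and Zălinescu [8]; see [13] for $\varepsilon$-subdifferentials. Correa, Hantoute and López [7], for compact index sets, and Caro and Hantoute [2], in general, dispense with normal cones by bringing in weighted non-active functions. Applied to $h^*$, the result of [2] describes the optimal set without any qualification, but not in the form (4). To our knowledge, the conditions previously available for (4) are only sufficient.

## 2. Notation and preliminary tools

Both $X$ and $Y$ carry locally convex topologies compatible with the coupling $\langle\cdot,\cdot\rangle$, and $\theta$ is the origin. For a set $A$, we write $\mathrm i_A$ for its indicator function, $\sigma_A=\mathrm i_A^*$ for its support function, $\operatorname{cone}A=[0,+\infty[\,A$, and $A^-=[\sigma_A\le0]$. Thus $A^{--}$ is the smallest closed convex cone containing $A\cup\{\theta\}$. The proper lower semicontinuous (lsc) convex functions on $X$ form the class $\Gamma(X)$. For a convex function $g$ that is finite at $y$,

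$$g'(y;z):=\inf_{t>0}\frac{g(y+tz)-g(y)}{t}\in\overline{\mathbb R}.$$

Let $\mathcal H$ be the class of functions on $X$ with finite infimum. Outside this class, the conventions of [12] make both sides of (4) empty. If $h\in\mathcal H$ and $m=\inf h$, then $h^*\in\Gamma(Y)$, $h^*(\theta)=-m$, and $\operatorname{argmin}h^{**}=\partial h^*(\theta)$. We set

$$s_h:=\inf_{\varepsilon>0}\sigma_{\varepsilon\text{-}\operatorname{argmin}h},\qquad B_h:=\{\theta\}\cup\left\{\frac{x}{1+h(x)-m}:\ x\in\operatorname{dom}h\right\}.$$

A *conjugate domain* is a set $D=\operatorname{dom}h^*$ with $h\in\mathcal H$. It is convex and contains $\theta$. We always write $K=\operatorname{cone}D$, so that $\operatorname{aff}D=K-K$, and we put

$$\mathcal H_D:=\{h\in\mathcal H:\ \operatorname{dom}h^*=D\}.$$

A nonempty family $\mathcal C$ of subsets of $Y$ is *admissible for $D$* if (4) holds for all $h\in\mathcal H_D$. With any such family, admissible or not, we associate the cone

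$$S(\mathcal C):=\bigcup_{C\in\mathcal C}C^{--},$$

which need not be convex.

Let $\mathcal B(K)$ consist of the nonempty sets $B\subset X$ such that $\sigma_B$ is finite on $K$. This class contains the nonempty finite sets, and it is stable under finite unions, translations and positive multiples. For $B\in\mathcal B(K)$, the set

$$U_B:=\{u\in K:\ \sigma_B(u)\le1\}$$

is convex, contains $\theta$, and absorbs each point of $K$. The *upper closure* of $T\subset Y$, relative to $K$, is

$$\operatorname{ucl}T:=\bigcap_{B\in\mathcal B(K)}(T-U_B).$$

So $z\in\operatorname{ucl}T$ when $z$ can be moved into $T$ by adding arbitrarily small elements of $K$. This is a closure of the one-sided kind used in asymmetric functional analysis [4]. It has the following properties.

- **(U1)** $\operatorname{ucl}T$ contains $T$ and is contained in the weak closure of $T$. For the second inclusion, use finite symmetric sets $B$.
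- **(U2)** If $k\in K$ and $z+tk\in T$ for all $t>0$, then $z\in\operatorname{ucl}T$.
- **(U3)** $\operatorname{ucl}K=\bigcap_{B\in\mathcal B(K)}(K+U_B-U_B)\subset K-K$, because $K+U_B=K$.

We shall use two classical results.

*Lagrange multipliers* (see [15, Section 2.9]). Let $W\subset X$ be convex, let $y,z\in Y$, and suppose that $\langle b,z\rangle<-1$ for some $b\in W$. If $v:=\sup\{\langle x,y\rangle: x\in W,\ \langle x,z\rangle\le-1\}$ is finite, then $v=\sigma_W(y-tz)-t$ for some $t\ge0$.

*Ursescu's theorem* [14]. If a multifunction between Fréchet spaces has a closed convex graph and an absorbing range, then its range is a neighborhood of $\theta$.

## 3. The admissible formulas for the optimal set of $(\mathcal P')$

Two lemmas prepare the main theorem. Parts (b) and (c) of the first one restate the argument by which (1) is proved in [12]. For convex $h$, they are classical [15, Theorem 2.4.11].

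**Lemma 3.1.** *Let $h\in\mathcal H_D$.*

(a) *$R(h,\mathcal C)=\{x:\ \langle x,\cdot\rangle\le s_h\text{ on }S(\mathcal C)\}$.*

(b) *For every $\varepsilon>0$, the set $\varepsilon\text{-}\operatorname{argmin}h$ belongs to $\mathcal B(K)$. Moreover, $s_h\le(h^*)'(\theta;\cdot)$, with equality on $K$. If $h\in\Gamma(X)$, equality holds on $Y$.*

(c) *$\operatorname{argmin}h^{**}=\{x:\ \langle x,\cdot\rangle\le s_h\text{ on }K\}$.*

(d) *$[\sigma_{B_h}\le1]=[h^*\le h^*(\theta)+1]$ and $\operatorname{dom}\sigma_{B_h}=K$.*

**Proof.** Put $m=\inf h$ and $M_\varepsilon=\varepsilon\text{-}\operatorname{argmin}h\neq\emptyset$.

(a) The support function of $M_\varepsilon+C^-$ is $\sigma_{M_\varepsilon}+\mathrm i_{C^{--}}$. Apply the Hahn-Banach theorem and intersect over $\varepsilon$ and $C$.

(b) For $x\in M_\varepsilon$ and $t>0$, Fenchel's inequality gives

$$t\langle x,z\rangle\le\varepsilon+h^*(tz)-h^*(\theta).$$

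Hence $M_\varepsilon\in\mathcal B(K)$ and $s_h\le(h^*)'(\theta;\cdot)$.

Now let $z\in D$ and $t\in\,]0,1[$. For $x\in\operatorname{dom}h\setminus M_\varepsilon$,

$$t\langle x,z\rangle-h(x)=t\left(\langle x,z\rangle-h(x)\right)-(1-t)h(x)\le t\,h^*(z)-(1-t)(m+\varepsilon).$$

For $x\in M_\varepsilon$, the left-hand side is at most $t\sigma_{M_\varepsilon}(z)-m$. Therefore

$$\frac{h^*(tz)-h^*(\theta)}{t}\le\max\left\{\sigma_{M_\varepsilon}(z),\ h^*(z)+m-\frac{1-t}{t}\,\varepsilon\right\}.$$

Letting $t\downarrow0$ yields equality on $D$, and then on $K$ by homogeneity.

Finally, let $h\in\Gamma(X)$. It suffices to show that $\sigma_{M_\varepsilon}(z)<+\infty$ forces $z\in K$. Choose $x_0\in M_{\varepsilon/2}$ and $c>0$ with $\sigma_{M_\varepsilon}(z)\le\langle x_0,z\rangle+c$. For $x\in\operatorname{dom}h$ and $\lambda=\varepsilon/(\varepsilon+2(h(x)-m))$, convexity gives $x_0+\lambda(x-x_0)\in M_\varepsilon$. Thus

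$$\langle x-x_0,z\rangle\le c+\frac{2c}{\varepsilon}\,(h(x)-m),$$

and so $\varepsilon z/(2c)\in D$.

(c) We have $\partial h^*(\theta)=\{x:\langle x,\cdot\rangle\le(h^*)'(\theta;\cdot)\}$, and $(h^*)'(\theta;\cdot)=+\infty$ outside $K$. Now use (b).

(d) The first equality follows from the definitions. By convexity of $h^*$, the set $[h^*\le h^*(\theta)+1]\subset D$ absorbs each point of $K$, which gives the second. $\square$

The next lemma is a bipolar theorem for cones that may be nonconvex.

**Lemma 3.2.** *Let $D$ be a conjugate domain and let $T\subset Y$ be a cone containing $\theta$.*

(a) *If $A\in\mathcal B(K)$ and $\sigma_A\ge0$ on $T$, then $\sigma_A\ge0$ on $\operatorname{ucl}T$.*

(b) *If $z\notin\operatorname{ucl}T$, there is a closed convex set $A\in\mathcal B(K)$ such that $\sigma_A\ge0$ on $T$ and $\sigma_A(z)\le-1$.*

**Proof.** (a) Let $z\in\operatorname{ucl}T$ and $\delta>0$. Using $B=\delta^{-1}A$, we find $u\in K$ with $\sigma_A(u)\le\delta$ and $z+u\in T$. Then $0\le\sigma_A(z+u)\le\sigma_A(z)+\delta$.

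(b) Take $B\in\mathcal B(K)$ with $z\notin T-U_B$, and take $f\in\mathcal H_D$. Since $z\ne\theta$, there is $b\in X$ with $\langle b,z\rangle<-1$. Set

$$W:=\overline{\operatorname{co}}\left(B\cup B_f\cup\{b\}\right),\qquad A:=\{x\in W:\ \langle x,z\rangle\le-1\}.$$

Then $\sigma_W\ge\max\{\sigma_B,0\}$, and $\operatorname{dom}\sigma_W=K$ by Lemma 3.1(d). The set $A$ is closed and convex, belongs to $\mathcal B(K)$, and satisfies $\sigma_A(z)\le-1$.

Suppose that $\sigma_A(y)<0$ for some $y\in T$. The multiplier rule provides $t\ge0$ with $\sigma_W(y-tz)<t$. Necessarily $t>0$, and $u:=t^{-1}y-z$ satisfies $\sigma_W(u)<1$. Hence $u\in U_B$ and $z+u=t^{-1}y\in T$, contrary to the choice of $B$. $\square$

**Theorem 3.3.** *Let $D$ be a conjugate domain, let $\mathcal C$ be a nonempty family of subsets of $Y$, and put $S=S(\mathcal C)$.*

(a) *$\operatorname{argmin}h^{**}\subset R(h,\mathcal C)$ for all $h\in\mathcal H_D$ if and only if $S\subset\operatorname{ucl}K$.*

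(b) *$R(h,\mathcal C)\subset\operatorname{argmin}h^{**}$ for all $h\in\mathcal H_D$ if and only if $K\subset\operatorname{ucl}S$.*

*Consequently, $\mathcal C$ is admissible for $D$ if and only if*

$$S\subset\operatorname{ucl}K\quad\text{and}\quad K\subset\operatorname{ucl}S. \tag{5}$$

*In particular, (2) holds for all $h\in\mathcal H_D$ if and only if $\operatorname{ucl}K=\operatorname{cl}K$, and (3) holds for all $h\in\mathcal H_D$ if and only if $\operatorname{ucl}K=Y$.*

*When (5) fails, (4) is violated by some $h\in\mathcal H_D$ that attains its infimum and is the minimum of two functions of $\Gamma(X)$.*

**Proof.** *Step 1. Sufficiency.* Let $h\in\mathcal H_D$, $x\in X$, and let $T$ be a cone containing $\theta$. Applying Lemma 3.2(a) to each set $A=(\varepsilon\text{-}\operatorname{argmin}h)-x$ gives

$$\langle x,\cdot\rangle\le s_h\ \text{ on } T\quad\Longrightarrow\quad\langle x,\cdot\rangle\le s_h\ \text{ on }\operatorname{ucl}T.$$

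In view of Lemma 3.1(a) and (c), the choices $T=K$ and $T=S$ prove the "if" parts of (a) and (b), respectively.

*Step 2. Test functions.* Choose $f\in\Gamma(X)\cap\mathcal H_D$ with $\inf f=1$. A biconjugate of an element of $\mathcal H_D$, plus a suitable constant, will do. For a closed convex set $A\in\mathcal B(K)$, define

$$h_A:=\min\{\mathrm i_A,f\}.$$

Then $h_A^*=\max\{\sigma_A,f^*\}$ has domain $D$. Also $\varepsilon\text{-}\operatorname{argmin}h_A=A$ for $0\le\varepsilon<1$, so $s_{h_A}=\sigma_A$. By Lemma 3.1,

$$\theta\in\operatorname{argmin}h_A^{**}\iff\sigma_A\ge0\text{ on }K,\qquad\theta\in R(h_A,\mathcal C)\iff\sigma_A\ge0\text{ on }S.$$

*Step 3. Necessity.* If $z\in S\setminus\operatorname{ucl}K$, Lemma 3.2(b) with $T=K$ gives a set $A$ for which $\theta\in\operatorname{argmin}h_A^{**}\setminus R(h_A,\mathcal C)$. If $z\in K\setminus\operatorname{ucl}S$, the same lemma with $T=S$ gives a set $A$ for which $\theta\in R(h_A,\mathcal C)\setminus\operatorname{argmin}h_A^{**}$.

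*Step 4. The special cases.* Formula (2) corresponds to $\mathcal C=\{D\}$ and $S=\operatorname{cl}K$. Formula (3) corresponds to $\mathcal C=\{Y\}$ and $S=Y$. In both cases $K\subset S$, and $\operatorname{ucl}K\subset\operatorname{cl}K$ by (U1). $\square$

**Remark 3.4.** Theorem 3.3 contains Theorems 3.3 and 4.8 of [12]. For (1), one has $S=K$. If $P\subset K$ is a convex cone and $k\in\operatorname{ri}P$, then $z+tk\in P$ for all $z\in\operatorname{cl}P$ and $t>0$. So $\operatorname{cl}P\subset\operatorname{ucl}K$ by (U2), which covers the relative interior hypotheses of [12]. We also see that the directions in (1) may be restricted to a nonempty set $G\subset D$, for all $h\in\mathcal H_D$, exactly when $K\subset\operatorname{ucl}(\operatorname{cone}G)$.

Formula (1) uses one cone for each direction of $D$. Two sequences of cones are in fact enough, whatever the size of the space.

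**Theorem 3.5.** *Let $h\in\mathcal H_D$, and choose $e\in X$ such that $\langle e,\cdot\rangle$ does not vanish identically on $D$ (any $e$ if $D=\{\theta\}$). Then*

$$\operatorname{argmin}h^{**}=\bigcap_{n\ge1,\ \tau=\pm1}\overline{\operatorname{co}}\left(\tfrac1n\text{-}\operatorname{argmin}h+\operatorname{cone}(B_h-\tau ne)\right). \tag{6}$$

*Each of the two countable families*

$$P_n^\tau:=(B_h-\tau ne)^-,\qquad Q_n^\tau:=\left\{y:\ h^*(y)\le h^*(\theta)+1,\ \ \tau\langle e,y\rangle\ge\tfrac1n\right\}$$

*is admissible for $D$. If $\{D\}$ is not admissible for $D$, then no finite family is. Hence the least cardinality of an admissible family is $1$ if $\operatorname{ucl}K=\operatorname{cl}K$, and $\aleph_0$ otherwise.*

**Proof.** Put $p=\sigma_{B_h}\ge0$. Then

$$P_n^\tau=\{y:\ p(y)\le\tau n\langle e,y\rangle\}.$$

These are closed convex cones that increase with $n$. By Lemma 3.1(d), $Q_n^\tau\subset P_n^\tau\subset K$. Thus $S\subset K$ for both families.

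If $y\in K$ and $\langle e,y\rangle\ne0$, a positive multiple of $y$ lies in some $Q_n^\tau$. So $y\in S$ for both families. If $y\in K$, $\langle e,y\rangle=0$ and $K\ne\{\theta\}$, choose $k\in K$ with $\langle e,k\rangle\neq0$. Then $y+tk\in S$ for all $t>0$, and $y\in\operatorname{ucl}S$ by (U2). The case $K=\{\theta\}$ is trivial. Hence (5) holds for both families.

The cone $(P_n^\tau)^-$ is the closed convex hull of $\operatorname{cone}(B_h-\tau ne)$. The sets in (4) decrease as $\varepsilon\downarrow0$ and as $n$ increases, so we may take $\varepsilon=1/n$. This proves (6).

Finally, let a finite family be admissible. Its cone $S$ is weakly closed, so (5) and (U1) give $K\subset S$. Therefore $\operatorname{cl}K\subset S\subset\operatorname{ucl}K$, and $\{D\}$ is admissible. $\square$

**Remark 3.6.** The cones $P_n^\tau$ are of Bishop-Phelps type, and the normalization in $B_h$ is analogous to the weights of [2, 7]. The cones are independent of $\varepsilon$. Once built from one function, they serve for the whole class $\mathcal H_D$.

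## 4. The formulas for a prescribed relaxed function

We now fix the relaxed problem itself. Let $f\in\Gamma(X)$ be bounded below, and put

$$m=\inf f,\qquad g=f^*,\qquad D=\operatorname{dom}g,\qquad\mathcal H(f):=\{h:\ h^{**}=f\}\subset\mathcal H_D.$$

For $y\in D$, let $\omega(y):=g'(y;y)-g(y)-m$. By convexity $\omega\ge0$, and $\omega(\theta)=0$. Define

$$g^\flat(z):=\inf_{\varepsilon>0}\ \sup\{-g'(y;-z):\ y\in D,\ \omega(y)<\varepsilon\}.$$

This resembles Clarke's directional derivative [3] at $\theta$, with the distance to $\theta$ measured by $\omega$.

The sets $N_\eta(y):=\eta\text{-}\operatorname{argmin}(f-\langle\cdot,y\rangle)$, for $y\in D$ and $\eta>0$, are nonempty. On $N_\eta(y)$, the functions $f$ and $\langle\cdot,y\rangle-g(y)$ differ by at most $\eta$. Lemma 3.1(b), applied to $f-\langle\cdot,y\rangle\in\Gamma(X)$, therefore gives

$$\inf_{\eta>0}\ \sup_{N_\eta(y)}f=m+\omega(y),\qquad\sup_{\eta>0}\ \inf_{N_\eta(y)}\langle\cdot,z\rangle=-g'(y;-z). \tag{7}$$

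**Theorem 4.1.** *For every $z\in Y$,*

$$\inf_{h\in\mathcal H(f)}s_h(z)=g^\flat(z),\qquad\max_{h\in\mathcal H(f)}s_h(z)=g'(\theta;z). \tag{8}$$

*For any $\delta>0$, the infimum is unchanged if $h$ is required to be lsc with $f\le h\le f+\delta$.*

*Consequently, (4) holds for all $h\in\mathcal H(f)$ if and only if*

$$\{x:\langle x,\cdot\rangle\le g^\flat\text{ on }S(\mathcal C)\}=\operatorname{argmin}f=\{x:\langle x,\cdot\rangle\le g'(\theta;\cdot)\text{ on }S(\mathcal C)\}. \tag{9}$$

*In particular, (2) holds for all $h\in\mathcal H(f)$ if and only if $\sigma_{\operatorname{argmin}f}\le g^\flat$ on $\operatorname{cl}K$.*

**Proof.** The second equality in (8) is Lemma 3.1(b), the maximum being attained at $h=f$.

*Step 1. The lower bound.* Let $h\in\mathcal H(f)$, $\varepsilon>0$, and $y\in D$ with $\omega(y)<\varepsilon$. For $\eta>0$, choose $x_\eta$ such that

$$h(x_\eta)\le\langle x_\eta,y\rangle-g(y)+\eta.$$

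Since $\langle\cdot,y\rangle-g(y)\le f\le h$, we have $x_\eta\in N_\eta(y)$ and $h(x_\eta)\le f(x_\eta)+\eta$. By the first identity in (7), $x_\eta\in\varepsilon\text{-}\operatorname{argmin}h$ for small $\eta$. By the second,

$$\sigma_{\varepsilon\text{-}\operatorname{argmin}h}(z)\ge\liminf_{\eta\downarrow0}\langle x_\eta,z\rangle\ge-g'(y;-z).$$

Taking the supremum over $y$ and then the infimum over $\varepsilon$ gives $s_h(z)\ge g^\flat(z)$.

*Step 2. Sharpness.* Let $c>g^\flat(z)$ be real. Choose $\varepsilon\in\,]0,\delta]$ such that $-g'(y;-z)<c$ whenever $y\in D$ and $\omega(y)<2\varepsilon$. Define

$$h(x):=\begin{cases}f(x)&\text{if }\langle x,z\rangle\le c,\\ \max\{f(x),m+\varepsilon\}&\text{if }\langle x,z\rangle>c.\end{cases}$$

This function is lsc, and $f\le h\le f+\varepsilon$. In particular, $h^*\le g$, and $h^*=+\infty$ outside $D$.

Fix $y\in D$ and $\eta>0$. If $\omega(y)<2\varepsilon$, then (7) gives a point $x\in N_\eta(y)$ with $\langle x,z\rangle<c$. Otherwise, (7) gives a point $x\in N_\eta(y)$ with $f(x)>m+\varepsilon$. In both cases $h(x)=f(x)$, whence $h^*(y)\ge g(y)-\eta$. Thus $h^*=g$ and $h\in\mathcal H(f)$.

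Every point with $h(x)<m+\varepsilon$ satisfies $\langle x,z\rangle\le c$. So $s_h(z)\le c$, and (8) is proved.

*Step 3. The criteria.* By (8) and Lemma 3.1(a), the outer sets in (9) are the intersection and the union of the sets $R(h,\mathcal C)$, $h\in\mathcal H(f)$. This proves (9). When $S(\mathcal C)=\operatorname{cl}K$, the union equals $\operatorname{argmin}f$ and contains the intersection, so only the stated inequality remains. $\square$

**Corollary 4.2.** (a) *Suppose that $z\in\operatorname{cl}K\setminus(K-K)$. Let $\psi:\mathbb R\to\,]0,+\infty[$ be bounded and nondecreasing, with limit $0$ at $-\infty$. Then $h:=f+\psi(\langle\cdot,z\rangle)$ satisfies $h^{**}=f$, and the right-hand side of (2) is empty.*

(b) *Suppose that $g'(\theta;\cdot)=\langle a,\cdot\rangle$ on $K$ for some $a\in X$. Then (2) holds for all $h\in\mathcal H(f)$ if and only if $\operatorname{cl}K\subset K-K$.*

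**Proof.** (a) For $y\in D$ and $t>0$, we have $y-tz\notin D$. Hence $g'(y;-z)=+\infty$, and by (7), $\langle\cdot,z\rangle$ is unbounded below on each $N_\eta(y)$. It follows that $h^*=g$ on $D$. Since $\psi$ is bounded, $h^*=g$ on $Y$.

For any real $c$ and $0<\varepsilon<\psi(c)$, the $\varepsilon$-minimizers of $h$ satisfy $\langle x,z\rangle<c$. Thus $s_h(z)=-\infty$, and Lemma 3.1(a) applies.

(b) Since $a\in\operatorname{argmin}f$, necessity follows from (a). Conversely, let $h\in\mathcal H(f)$, $x\in\operatorname{argmin}f$, and $z=k_1-k_2\in\operatorname{cl}K$ with $k_1,k_2\in K$. Then $x-a\in K^-$. Subadditivity of support functions and Lemma 3.1(b) give

$$s_h(z)\ge s_h(k_1)-s_h(k_2)=\langle a,z\rangle\ge\langle x,z\rangle.$$

So $x\in R(h,\{D\})$. The opposite inclusion always holds, by Theorem 3.3(b). $\square$

**Example 4.3.** On $X=\ell^2$, take $\delta>0$ and

$$f(x)=\sum_n\frac{x_n^2}{n^2},\qquad h(x)=f(x)+\frac{\delta}{1+\exp\left(-\sum_n x_n/n\right)}.$$

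Here $D=\{y:\sum_n n^2y_n^2<\infty\}$ is a dense subspace that does not contain $(1/n)_n$. By Corollary 4.2(a), $h^{**}=f$ and the right-hand side of (2) is empty, although $\operatorname{argmin}f=\{\theta\}$. So (2) can fail for a smooth, uniformly small perturbation of a strictly convex quadratic form.

## 5. The formula with a single cone

The points *linearly accessible* from $K$, in the sense of Klee [11], form the set

$$\operatorname{acc}K:=\{z\in Y:\ \text{there is }k\in K\text{ with }z+tk\in K\text{ for all }t>0\}.$$

By (U2), the equality $\operatorname{acc}K=\operatorname{cl}K$ implies (2) in every space. The proof of the converse below uses convex series, as in [10].

**Proposition 5.1.** *Let $D$ be a conjugate domain.*

(a) *If $X$ is normed, or $Y$ is a Fréchet space for a compatible topology, then $\operatorname{ucl}K=\operatorname{acc}K$. Hence (2) holds on $\mathcal H_D$ if and only if $\operatorname{acc}K=\operatorname{cl}K$, and (3) holds on $\mathcal H_D$ if and only if $\operatorname{acc}K=Y$.*

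(b) *If $Y$ is a Fréchet space for a compatible topology and $\operatorname{aff}D$ is closed, then (2) holds on $\mathcal H_D$.*

**Proof.** Fix $f\in\mathcal H_D$ and put $p=\sigma_{B_f}$.

(a) In both cases, $Y$ has a complete topology, finer than the weak one, defined by a nondecreasing sequence of seminorms $q_n=\sigma_{V_n}$ with $V_n\subset X$. When $X$ is normed, take every $q_n$ equal to the dual norm.

Let $z\in\operatorname{ucl}K$. Using $B=2^n(V_n\cup B_f)$, choose $u_n\in K$ with

$$z+u_n\in K,\qquad\max\{q_n(u_n),p(u_n)\}\le2^{-n}.$$

If $c_j\ge0$ and $c_j=O(j)$, the series $\sum_jc_ju_j$ converges. Its sum lies in $K=\operatorname{dom}p$, because $p$ is sublinear and weakly lsc. In particular, $k:=\sum_jju_j\in K$, and $tk-u_n\in K$ whenever $tn\ge1$. Therefore

$$z+tk=(z+u_n)+(tk-u_n)\in K\quad\text{for every }t>0,$$

with $n\ge1/t$. So $z\in\operatorname{acc}K$.

(b) The space $E=K-K$ is Fréchet and contains $\operatorname{cl}K$. Let $B\in\mathcal B(K)$ contain $B_f$, so that $U_B=[\sigma_B\le1]$ is closed. The set $\{(u,w): u\in U_B,\ u-w\in U_B\}$ is the closed convex graph of a multifunction whose range $U_B-U_B$ is absorbing in $E$. By Ursescu's theorem, this range is a neighborhood of $\theta$ in $E$. Hence $\operatorname{cl}K\subset K+U_B-U_B$.

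Enlarging $B$ only shrinks $U_B$, so this inclusion holds for all $B\in\mathcal B(K)$. Now apply (U3) and Theorem 3.3. $\square$

**Example 5.2.** In $\ell^2$, let $D=\{y: y_n\ge-1/n\text{ for all }n\}$, which is the conjugate domain of $\sigma_D$. The cone $K$ contains the positive cone and all finitely supported sequences, but not $(-n^{-3/4})_n$. It is therefore dense, not closed, and has empty relative interior. None of the hypotheses for (2) in [12] applies. Yet $K-K=Y$ and $D^-=\{\theta\}$, so even (3) holds for every $h\in\mathcal H_D$.

**Example 5.3.** The criterion of Theorem 4.1 is strictly finer than that of Theorem 3.3. In $\mathbb R\times\ell^2$, let $P=\{(t,y): n|y_n|\le t\text{ for all }n\}$ and

$$p(t,y)=\mathrm i_P(t,y)+\sup_n\ n\left(n|y_n|-t/2\right)^+,\qquad g=\tfrac12p^2 .$$

Then $g\in\Gamma(Y)$, $D=K=\operatorname{dom}p$, and $g'(\theta;\cdot)=0$ on $K$. Truncation shows that $\operatorname{cl}K=P$. Writing $(t,y)=(2t,y)-(t,\theta)$ shows that $P\subset K-K$. By Corollary 4.2(b), formula (2) holds whenever $h^*=g$.

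Now let $z=(1,(1/n)_n)\in P$. If $(t,y)\in K$ and $z+s(t,y)\in K$ with $s>0$, then $1-st\le(1+st)/2$. This is false for small $s$. So $z\notin\operatorname{acc}K$, and (2) fails for another function with the same conjugate domain.

**Theorem 5.4.** *If $X$ is isomorphic to a product $\mathbb R^I$, then (2) holds for all $h\in\mathcal H$. The converse is true when $X$ is complete or metrizable. In particular, (2) fails for some $h$ in every infinite-dimensional normed space.*

**Proof.** *Step 1.* Let $X=\mathbb R^I$. Every linear form on $Y$ is then given by an element of $X$, and every subspace of $Y$ is closed. Let $D$ be a conjugate domain, $B\in\mathcal B(K)$, and $z\in\operatorname{cl}K\subset E:=K-K$.

Suppose that $z\notin K+U_B-U_B$. This convex set is absorbing in $E$. Algebraic separation gives a nonzero linear form $\varphi$ on $E$ with $\varphi\le\varphi(z)$ on $K+U_B-U_B$. Then $\varphi\le0$ on $K$ and $\varphi(z)>0$. Any linear extension of $\varphi$ to $Y$ is continuous, which contradicts $z\in\operatorname{cl}K$. By (U3), $\operatorname{ucl}K=\operatorname{cl}K$.

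*Step 2.* In an arbitrary dual pair, let $F=\operatorname{span}\{y_n:n\ge1\}\subset Y$ and $z\notin F$. Choose $b_n\in X$ that vanishes at $y_1,\dots,y_n$ and satisfies $\langle b_n,z\rangle=n$. The indicator function of $\{\pm b_n:n\ge1\}$ has conjugate domain

$$D=\{y:\ \sup\nolimits_n|\langle b_n,y\rangle|<\infty\}.$$

This is a subspace, so (U3) gives

$$F\subset D=K=\operatorname{ucl}K,\qquad z\notin D. \tag{10}$$

By Theorem 3.3, if (2) holds on $\mathcal H$, then every subspace of $Y$ of at most countable dimension is closed.

*Step 3.* Assume that (2) holds on $\mathcal H$. If a weakly bounded subset of $Y$ contained linearly independent vectors $z,v_1,v_2,\dots$, then $F=\operatorname{span}\{z+v_n/n: n\ge1\}$ would have $z$ in its closure without containing it. This contradicts Step 2. Hence the polar of each neighborhood of $\theta$ in $X$ is bounded and finite-dimensional. By the bipolar theorem, $X$ carries the topology $\sigma(X,Y)$.

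The space $X$ is dense in the algebraic dual $Y^\#$ of $Y$, with the topology $\sigma(Y^\#,Y)$. If $X$ is complete, it follows that $X=Y^\#$. If $X$ is metrizable, then $Y$ has at most countable dimension. All its hyperplanes are then closed, by Step 2, and again $X=Y^\#$. Finally, $Y^\#$ is isomorphic to $\mathbb R^I$, where $I$ is a Hamel basis of $Y$. $\square$

The finite-dimensional sections used in [8, 12] turn out to be forced when subspaces are chosen independently of $h$.

**Corollary 5.5.** *Let $X$ be normed, and let $\mathcal L$ be a nonempty family of linear subspaces of $Y$. Formula (4), with $\mathcal C=\{L\cap\operatorname{dom}h^*: L\in\mathcal L\}$, holds for all $h\in\mathcal H$ if and only if the members of $\mathcal L$ are finite-dimensional and cover $Y$.*

**Proof.** Sufficiency follows from Remark 3.4. If $y$ is not covered, take the conjugate domain $D=\mathbb Ry$. Then $S(\mathcal C)=\{\theta\}$, and (5) fails by (U1).

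If some $L\in\mathcal L$ is infinite-dimensional, choose linearly independent unit vectors $z,v_1,v_2,\dots$ in $L$. Apply (10) to $F=\operatorname{span}\{z+v_n/n:n\ge1\}$. We get $z\in(L\cap D)^{--}\setminus\operatorname{ucl}K$, so (5) fails again. $\square$

## 6. Consequences for subdifferential calculus

For $h\in\overline{\mathbb R}^X$, put $M_\varepsilon h(y):=\varepsilon\text{-}\operatorname{argmin}(h-\langle\cdot,y\rangle)$.

**Corollary 6.1.** *Let $h^*(y)\in\mathbb R$. If $\mathcal C$ satisfies (5) for $K=\operatorname{cone}(\operatorname{dom}h^*-y)$, then*

$$\partial h^*(y)=\bigcap_{\varepsilon>0,\ C\in\mathcal C}\overline{\operatorname{co}}\left(M_\varepsilon h(y)+C^-\right).$$

*A countable such family always exists. If $X$ is a reflexive Banach space and $\operatorname{aff}(\operatorname{dom}h^*)$ is closed, the single cone $(\operatorname{dom}h^*-y)^-$ suffices.*

**Proof.** Apply Theorems 3.3 and 3.5 and Proposition 5.1(b) to $h-\langle\cdot,y\rangle$. Its biconjugate has optimal set $\partial h^*(y)$. $\square$

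Section 3 depends only on the dual pair, so the roles of $X$ and $Y$ may be exchanged. We combine this with the reduction of suprema to conjugates used in [12, Theorem 4.1].

**Theorem 6.2.** *Let $f=\sup_{t\in T}f_t$, where $T\neq\emptyset$ and $f_t\in\overline{\mathbb R}^X$. Assume that $f^{**}=\sup_tf_t^{**}$, and let $x$ satisfy $f(x)=f^{**}(x)\in\mathbb R$. Put*

$$D=\operatorname{dom}f^{**}-x,\qquad T_\varepsilon(x)=\{t\in T: f_t(x)\ge f(x)-\varepsilon\}.$$

*If a nonempty family $\mathcal C$ of subsets of $X$ satisfies (5), then*

$$\partial f(x)=\bigcap_{\varepsilon>0,\ C\in\mathcal C}\overline{\operatorname{co}}\left(\bigcup_{t\in T_\varepsilon(x)}\partial_\varepsilon f_t(x)+C^-\right). \tag{11}$$

*For any $e\in Y$ that does not vanish identically on $D$ (any $e$ if $D=\{\theta\}$), one may use the countable family*

$$\left\{u\in X:\ f^{**}(x+u)\le f(x)+1,\ \ \tau\langle u,e\rangle\ge\tfrac1n\right\},\qquad n\ge1,\ \tau=\pm1.$$

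*If $\mathcal C$ does not satisfy (5), then (11) fails at $x$ for some family of continuous affine functions whose supremum has domain $x+D$.*

**Proof.** Define $h:=\inf_tf_t^*-\langle x,\cdot\rangle$ on $Y$. Then $h^*=f^{**}(x+\cdot)$, $\inf h=-f(x)$, and $h^{**}=f^*-\langle x,\cdot\rangle$. Consequently,

$$\varepsilon\text{-}\operatorname{argmin}h^{**}=\partial_\varepsilon f(x)\quad\text{for all }\varepsilon\ge0.$$

Let $A_\varepsilon$ be the union appearing in (11). If $y\in\varepsilon\text{-}\operatorname{argmin}h$, some $t$ satisfies

$$f_t^*(y)+f(x)\le\langle x,y\rangle+2\varepsilon.$$

Fenchel's inequality gives $t\in T_{2\varepsilon}(x)$, and $f_t(x)\le f(x)$ gives $y\in\partial_{2\varepsilon}f_t(x)$. Moreover, $A_\varepsilon\subset\partial_{2\varepsilon}f(x)$ directly from the definitions. Thus

$$\varepsilon\text{-}\operatorname{argmin}h\subset A_{2\varepsilon}\subset4\varepsilon\text{-}\operatorname{argmin}h^{**}.$$

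The right-hand side of (11) therefore lies between $R(h,\mathcal C)$ and $R(h^{**},\mathcal C)$. By Theorem 3.3, both sets equal $\partial f(x)$. The countable family in the statement is the family $Q_n^\tau$ of Theorem 3.5.

If (5) fails, Theorem 3.3 provides a function $\tilde h$ on $Y$, with finite infimum and conjugate domain $D$, that violates (4). For $y\in\operatorname{dom}\tilde h$, put

$$\tilde f_y:=\langle\cdot-x,y\rangle-\tilde h(y).$$

The supremum $\tilde f=\tilde h^*(\cdot-x)$ has domain $x+D$, and $\partial\tilde f(x)=\operatorname{argmin}\tilde h^{**}$. For this family, $T_\varepsilon(x)=\varepsilon\text{-}\operatorname{argmin}\tilde h$ and $\partial_\varepsilon\tilde f_y(x)=\{y\}$. So (11) is exactly formula (4) for $\tilde h$, and it fails. $\square$
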